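# Optimal Control Envelopes for Transient Problems via Symbolic Latency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control envelope says which actions of a time-triggered controller are safe in which states. Kabra, Laurent, Mitsch and Platzer describe the optimal envelope by a hybrid game with a loop and prove that a loop-free unrolling is sound. This paper proves completeness results for problems in which the latency is symbolic, the plant can always start, and every action can be kept in force across control cycles. Call such a problem *transient* if every safe run of infinite duration reaches a state where a single action is safe forever. For transient problems, one loop-free implication holds exactly when a controllable invariant is optimal at all latencies except each state's critical one. If the safe set is also closed, the actions continuous and the evolution domain open, the optimal invariant is the unique solution of three loop-free implications. With solvable differential equations, optimality is then decidable, and the optimal envelope is computable whenever it has a quantifier-free description. Without transience, we exhaust the optimum for two commuting polynomial flows, and approximate it within any factor $1+\varepsilon$ in latency for constant rational rates and convex polyhedral safe sets. In general, dropping transience or fixing the latency makes optimality undecidable.

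**Keywords:** Hybrid systems · Control envelopes · Differential game logic · Completeness

## 1 Introduction

A verified control envelope can supervise controllers that are too complex to verify themselves. It should be *explicit*, meaning given by quantifier-free real arithmetic, so that a monitor can evaluate it. It should also be *optimal*, so that the monitor never rejects a safe action.

Having both at once is hard. For controllers that run at least once every $T$ time units, Kabra et al. [1] characterize the optimal envelope by a game with a loop (their Theorem 1). Their algorithm CESAR unrolls a refinement of this game into loop-free invariants $I^0,I^1,\dots$, which are sound (their Theorem 3). They give no bound on the gap between these invariants and the optimum, and their optimality test rests on heuristics. The later extension to arbitrary hybrid games [2] also treats loops heuristically. One obstacle is that the environment may wake the controller arbitrarily early, and can thereby force unboundedly many switches in bounded time.

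Our approach is to compare different latencies. A controller with latency $T$ can imitate one with latency $T+\delta$ while holding each action for time at least $\delta$. The imitation is exact, so it needs no safety margin and no robustness to disturbances. State spaces may be unbounded and parameters symbolic. Because $T$ is a variable of the logic, the comparison fits into a single loop-free formula.

*Contributions.* We assume a symbolic latency, a plant that can always start, and actions that can be kept in force (Section 3.1). In this setting we prove:

- **Completeness of unrolling.** If safe runs can stay outside $I^0$ only for time less than $H$, then $I^n$ at latency $T$ contains the optimum for latency $T+H/n$. The rate is sharp up to a constant factor (Theorem 1, Proposition 1).
- **A loop-free characterization of the optimum**, our main result. It is exact for transient problems that are also *closed* (closed safe set, continuous actions, open domain). It holds up to one latency per state for all transient problems. For closed transient problems with solvable ODEs, it decides optimality and finds an explicit optimal envelope whenever there is one (Theorem 2, Corollary 1).
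- **Envelopes for perpetual switching.** Without transience, computable envelopes exhaust the optimum for two commuting polynomial flows. They come within a latency factor $1+\varepsilon$ of it for constant rational rates and convex polyhedral safe sets (Theorems 3 and 4).
- **Limits.** Optimality is undecidable if the latency is fixed or transience is dropped (Theorem 5).

## 2 Background: Differential Game Logic

In differential game logic (dGL) [3], the formula $[\alpha]\phi$ says that Demon can play the game $\alpha$ so as to achieve $\phi$ whatever Angel does. Here Demon is the controller and Angel is the environment.

Angel resolves choices $\alpha\cup\beta$ and assignments $x:=*$, decides how often to repeat $\alpha^*$, and picks the duration of $\{x'=f(x)\,\&\,Q\}$. She loses if a test $?Q$ fails. The dual $\alpha^d$ exchanges the players, and $\alpha\cap\beta$ is a choice by Demon.

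An ODE is *solvable* if its solution is polynomial in time and initial state. Every loop-free formula with solvable ODEs can be effectively converted to an explicit one, with rational coefficients, by the dGL axioms and quantifier elimination [1,4].

*Control Envelopes by Example.* In Model 1, a boat at lateral position $z$ must stay in a channel until a countdown $c$ expires. It always steers either left or right.

**Model 1.** The channel.

$$
\begin{aligned}
\mathsf{act}_1&\equiv u:=1,\qquad \mathsf{act}_2\equiv u:=-1,\\
\mathsf{plant}&\equiv t:=0;\ \{z'=u,\ c'=-1,\ t'=1\ \&\ t\le T\},\\
\mathsf{safe}&\equiv c\le 0\ \lor\ |z|\le 1 .
\end{aligned}
$$

A single action is safe forever exactly in the region
$$E\ \equiv\ c\le0\ \lor\ (|z|\le1\land c\le 1+|z|).$$
If $T\le1$, the boat can also survive by always steering toward the center. The optimal invariant is $E\lor(|z|\le1\land T\le1)$.

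*Overview.* Unrolling never reaches this optimum. At $T=1$ it does not get past $E$, because Angel can force a switch immediately after every crossing of the center. At $T<1$, however, the boat can afford to hold each action for a while, and unrolling eventually covers each safe state. Our optimality test therefore checks that one more unrolling step adds only states that the candidate already accepts *at all smaller latencies*.

## 3 Approach

This section states the results. Their proofs are in Appendix A.

### 3.1 Problem Definition

A synthesis problem [1] consists of explicit formulas $\mathsf{assum}$ and $\mathsf{safe}$, finitely many loop-free discrete programs $\mathsf{act}_i$, and
$$\mathsf{plant}\equiv t:=0;\ \{x'=f(x),\,t'=1\ \&\ \mathsf{domain}\land t\le T\}$$
with $f$ polynomial and $\mathsf{domain}$ explicit. The timer $t$ is fresh. Actions can always terminate and write no variable of $\mathsf{safe}$. Control cycles preserve $\mathsf{assum}$, and we read all implications under $\mathsf{assum}$. The following assumptions hold throughout the paper.

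1. **The latency is symbolic.** $T$ occurs only in $t\le T$ and in a conjunct $T>0$ of $\mathsf{assum}$.
2. **The plant can start.** $\mathsf{assum}\to[\mathsf{act}_i]\,\mathsf{domain}$ is valid for all $i$.
3. **Actions are sustainable.** For each $i$ there is a $j$ such that every transition of $\mathsf{act}_i;\mathsf{plant};\mathsf{act}_j$ is a transition of $\mathsf{act}_i;\mathsf{plant}$. We say that $j$ *sustains* $i$.

The *permanent* actions of [1], such as $u:=1$, sustain themselves. Sustainability is weaker: every action is sustainable if doing nothing is one of the actions.

Let $X$ be the set of states that satisfy the assumptions, with $T$ and $t$ omitted, and let $S\subseteq X$ be the safe states. A formula $J$ in the state variables and $T$ defines a set $J_T\subseteq X$ for each $T>0$. A *cycle* $x\xrightarrow{i,\tau}y$ runs $\mathsf{act}_i$ and then follows the ODE within $\mathsf{domain}$ for time exactly $\tau\ge0$. Put
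$$\mathrm{Cyc}_T(Z)=\{x\in S:\ \text{for some } i,\text{ every } x\xrightarrow{i,\tau}y \text{ with } \tau\le T \text{ has } y\in Z\}.$$
A formula $J$ is a *controllable invariant* if $J_T\subseteq \mathrm{Cyc}_T(J_T)$ for all $T$. We use the same term for a set at a single latency.

By [1, Lemmas 1 and 2, Theorem 1], each controllable invariant $J$ yields a safe envelope with action guards $\mathcal G(J)_i\equiv[\mathsf{act}_i;\mathsf{plant}]J$. The optimal envelope comes from the largest controllable invariant,
$$I^{\mathrm{opt}}\equiv[((\cap_i\,\mathsf{act}_i);\mathsf{plant})^*]\,\mathsf{safe}.$$
States in $I^{\mathrm{opt}}_T$ are called *controllable*. This set shrinks as $T$ grows. The *critical latency* of $x$ is $T^*(x)=\sup\{T:x\in I^{\mathrm{opt}}_T\}$, where $\sup\emptyset=0$.

### 3.2 Completeness of Fallback Unrolling

The unrolling of [1] is
$$
\begin{aligned}
I^0&\equiv[(\cap_i\,\mathsf{act}_i);\mathsf{plant}_\infty]\,\mathsf{safe},\qquad I^{n+1}\equiv I^n\lor[\mathsf{step}]I^n,\\
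\mathsf{step}&\equiv(\theta:=*;\,?\theta\ge0)^d;\ (\cap_i\,\mathsf{act}_i);\ \mathsf{plant}_{\theta+T};\ (?\mathsf{safe})^d;\ ?t\ge\theta .
\end{aligned}
$$
Here $\theta$ is fresh and the subscript of $\mathsf{plant}$ replaces its time bound. At latency $T$, the formula $[\mathsf{step}]J$ defines the set $\mathrm{Step}_T(J_T)$. By definition, $x\in\mathrm{Step}_T(Z)$ if there is a *witness* $(i,\theta)$ with $\theta\ge0$ such that
$$\text{every } x\xrightarrow{i,\tau}y \text{ with }\tau\le\theta+T\text{ has } y\in S,\text{ and has } y\in Z\text{ if }\tau\ge\theta .$$

Soundness [1, Theorems 2 and 3] extends from permanent to sustainable actions.

**Lemma 1.** *$I^0$ is a controllable invariant. If $J$ is a controllable invariant, so is $J\lor[\mathsf{step}]J$.*

For completeness, we turn a failure of $\mathsf{step}$ into a move for Angel at a larger latency.

**Lemma 2.** *Let $\delta>0$ and $x\notin\mathrm{Step}_T(Z)$.*

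*(a) For every $i$ there is a cycle $x\xrightarrow{i,\tau}y$ with $\tau\le T+\delta$ such that either $y\notin S$, or $\tau\ge\delta$ and $y\notin Z$.*

*(b) If $Y\subseteq S$, $T'\ge T+\delta$ and $x\in\mathrm{Cyc}_{T'}(Y)$, then a cycle of duration at least $\delta$ leads from $x$ into $Y\setminus Z$.*

**Definition 1 (Transience).** An *unsettled run* is a finite or infinite sequence of consecutive cycles, of any durations, whose states $x_0,x_1,\dots$ all lie in $S\setminus I^0_T$ for one $T$. A problem is *transient* if every unsettled run has finite total duration. A function $H:X\to\mathbb R$ is a *horizon* if every finite unsettled run from $x$ lasts less than $H(x)$.

A problem with a horizon is transient. To compare unrolling with outer approximations as well, let $K^0_T=S$ and $K^{n+1}_T=\mathrm{Cyc}_T(K^n_T)$. From $K^n_T$, Demon can survive $n$ cycles.

**Theorem 1.** *Let $T,\delta>0$ and $n\ge0$.*

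*(a) If $x\notin I^n_T$, then at latency $T+\delta$ Angel can force from $x$, within $n$ cycles, an unsafe state or an unsettled run of duration at least $n\delta$.*

*(b) If $H$ is a horizon and $n\delta\ge H(x)$, then*
$$x\in I^{\mathrm{opt}}_{T+\delta}\ \Rightarrow\ x\in K^n_{T+\delta}\ \Rightarrow\ x\in I^n_T\ \Rightarrow\ x\in I^{\mathrm{opt}}_T .$$

*(c) If there is a horizon, then $\bigvee_n I^n$ and $I^{\mathrm{opt}}$ agree at $x$ for every $T\ne T^*(x)$.*

Part (a) needs no transience. It says that $I^n$ covers every strategy that, at latency $T+\delta$, safely reaches $I^0$ in time at most $n\delta$, however often that strategy switches.

### 3.3 A Loop-Free Characterization of the Optimal Solution

Let $\overline J$ say that $J$ holds at all smaller latencies:
$$\overline J\ \equiv\ \forall T'\,\big(0<T'<T\to J[T\mapsto T']\big).$$

**Definition 2 (Almost Optimal).** A controllable invariant $J$ is *almost optimal* if $I^{\mathrm{opt}}\to\overline J$ is valid.

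The implication says that $x\in J_T$ whenever $T<T^*(x)$. Since also $J\to I^{\mathrm{opt}}$, it holds exactly when $J$ and $I^{\mathrm{opt}}$ agree at each $x$ for all $T\ne T^*(x)$. A topological condition settles the remaining latency.

**Definition 3 (Closed Problem).** A problem is *closed* if $\mathsf{safe}$ defines a closed set, $\mathsf{domain}$ defines an open set (for example, all states), and each action is a choice among finitely many continuous total maps.

**Lemma 3.** *For closed problems, $\overline{I^{\mathrm{opt}}}\leftrightarrow I^{\mathrm{opt}}$ is valid.*

Consider three conditions on a formula $J$. None of them introduces a loop.
$$
\begin{aligned}
J&\ \to\ \mathsf{safe}\land\textstyle\bigvee_i[\mathsf{act}_i;\mathsf{plant}]J &&\text{(Inv)}\\
I^0\lor[\mathsf{step}]J&\ \to\ \overline J &&\text{(Max)}\\
\overline J&\ \to\ J &&\text{(Lim)}
\end{aligned}
$$
Condition (Inv) says that $J$ is a controllable invariant.

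**Theorem 2.** *Let the problem be transient.*

*(a) A controllable invariant is almost optimal if and only if (Max) is valid.*

*(b) If (Inv), (Max) and (Lim) are valid, then $J$ is equivalent to $I^{\mathrm{opt}}$.*

*(c) If the problem is also closed, then $I^{\mathrm{opt}}$ is, up to equivalence, the unique solution of (Inv), (Max) and (Lim).*

Theorems 1 and 2 do not require solvable ODEs. Their proofs use nothing about $I^0$ except that it is a controllable invariant. A larger controllable invariant may take its place, which makes transience easier to satisfy.

Every problem becomes transient once its mission time is made a symbolic parameter.

**Lemma 4.** *Extend any problem by a fresh variable $c$ with $c'=-1$, and replace $\mathsf{safe}$ by $c\le0\lor\mathsf{safe}$. The new problem has horizon $c$ and is closed if the old one is. Its optimal invariant $\hat I$ satisfies $I^{\mathrm{opt}}\leftrightarrow\forall c\,\hat I$.*

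Model 1 arises in this way from the endless channel, where $\mathsf{safe}\equiv|z|\le1$. Quantifying over $c$ gives the optimum $|z|\le1\land T\le1$ of the endless channel, although that problem requires switching forever.

### 3.4 Perpetual Fallbacks

Two classes of dynamics can be handled without transience or closedness. A problem *switches between flows* $\varphi_1,\dots,\varphi_m$ if, after dropping from the state the variables that actions write, $x\xrightarrow{i,\tau}y$ holds exactly when $y=\varphi_i^\tau(x)$.

**Theorem 3.** *Let the problem switch between two commuting flows that are polynomial in time and state.*

*(a) There is a computable sequence of explicit controllable invariants whose disjunction equals $I^{\mathrm{opt}}$ at every state and every latency. For real algebraic $x$ and $T$, it is decidable whether $x\in I^{\mathrm{opt}}_T$.*

*(b) If $H$ is a horizon and $H(x)\le nT$ with $n\in\mathbb N$, then $x\in I^{\mathrm{opt}}_T$ if and only if $x\in K^{3n}_T$.*

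Unlike Theorem 1, this includes the critical latency. With two commuting flows, Angel can merge short moves, so forcing rapid switches gains her nothing.

**Theorem 4.** *Let the problem switch between flows $\varphi_i^\tau(x)=x+\tau v_i$ with rational vectors $v_1,\dots,v_m$. Let $\mathsf{safe}$ be a conjunction of strict or nonstrict linear inequalities with rational coefficients. For every rational $\varepsilon>0$, one can compute an explicit controllable invariant $J$ such that*
$$I^{\mathrm{opt}}_{(1+\varepsilon)T}\subseteq J_T\subseteq I^{\mathrm{opt}}_T\qquad\text{for all }T>0 .$$

The polyhedron may be unbounded. The positions of its faces may be symbolic, because parameters are variables with rate zero.

### 3.5 The Synthesis Algorithm

Algorithm 1 interleaves unrolling with an enumeration $\psi_0,\psi_1,\dots$ of all explicit formulas in the state variables and $T$.

**Algorithm 1.** Input: a transient problem with solvable ODEs. For $n=0,1,2,\dots$:

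1. Compute $I^n$ explicitly and **yield** $(I^n,\mathcal G(I^n))$.
2. For each $J\in\{I^n,\psi_n\}$ for which (Inv) and (Max) are valid:
   - if $\overline J$ satisfies (Inv), **return** $(\overline J,\mathcal G(\overline J))$ as "optimal";
   - otherwise, **return** $(J,\mathcal G(J))$ as "almost optimal".

**Corollary 1.** *Consider transient problems with solvable ODEs.*

*(a) It is decidable whether an explicit formula is an almost optimal controllable invariant. Algorithm 1 terminates exactly when such a formula exists, and its verdict is correct.*

*(b) If the problem is also closed, it is decidable whether an explicit formula is equivalent to $I^{\mathrm{opt}}$. Algorithm 1 returns the optimal envelope whenever $I^{\mathrm{opt}}$ has an explicit form.*

Transience is a precondition, which the algorithm does not check. The enumeration only serves to guarantee termination, and we make no claim about its efficiency. Candidates from any other source can be submitted to the same test.

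## 4 Benchmarks and Limits

All six benchmarks of [1] with solvable dynamics have a horizon. Table 1 uses their variable names, with $T$ made symbolic in Power Station. In each row, $H$ is positive on the listed region and drops by at least $\tau$ along a cycle of duration $\tau$ between two states of that region. For the first two rows, this holds because neither action moves the stopping point backward.

**Table 1.** Horizons of the solvable benchmarks.

| Benchmark | Region containing $S\setminus I^0$ | Horizon $H$ |
|---|---|---|
| ETCS Train | $0<e-p\le v^2/2B$ | $\sqrt{2(e-p)/B}$ |
| Intersection | $0<-x\le v^2/2B$ | $\sqrt{-2x/B}$ |
| Sled | $y<T_y$ | $(T_y-y)/V$ |
| Corridor | $x>-3R\land y<R$ | $(x-y+4R)/V$ |
| Coolant, Power Station | $\mathit{gt}>0$ | $\mathit{gt}$ |

Theorem 1, Theorem 2(a,b) and Corollary 1(a) thus apply to all six. Their safety conditions use strict inequalities, so they are not closed. The last four also fall under Theorem 3.

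**Proposition 1.** *In Model 1, $I^0\leftrightarrow E$ and $I^{\mathrm{opt}}\leftrightarrow E\lor(|z|\le1\land T\le1)$. With $\delta=\max(0,1-T)$, every state of $I^n_T$ with $c>0$ satisfies $c\le1+|z|+2n\delta$.*

For $T<1$, the state $z=0$, $c=H$ is controllable at latency $T+\delta=1$. It belongs to $I^n_T$ only if $n\ge(H-1)/(2\delta)$. So the bound $H/\delta$ of Theorem 1(b) is sharp up to a constant factor. At $T=1$ every $I^n$ equals $E$, so the exception in Theorem 1(c) does occur. No other algorithm can remove it in general.

**Theorem 5.** *Consider closed problems with two permanent actions and solvable ODEs.*

*(a) Even with a given horizon, it is undecidable whether $I^0_T=I^{\mathrm{opt}}_T$ at $T=1$. No algorithm enumerates, for every such problem, explicit controllable invariants whose disjunction is $I^{\mathrm{opt}}$.*

*(b) Without transience, it is undecidable whether an explicit controllable invariant is optimal, and also whether it is almost optimal.*

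For closed transient problems with solvable ODEs, optimality at one latency is therefore undecidable, while optimality at all latencies is decidable.

## 5 Related Work

*Control envelope synthesis.* The problem, the formula $I^{\mathrm{opt}}$, the game $\mathsf{step}$ and its soundness for permanent actions are due to Kabra et al. [1]. Their sequel [2] constructs maximal envelopes for arbitrary hybrid games, described by formulas that may contain loops, and shows optimality by matching bounds for the two players. Language models have since been applied to the synthesis task [6]. We know of no earlier convergence rate for the unrolling, and no complete optimality test for this class of problems.

*Maximal controlled invariants* can be computed by iterated quantifier elimination when the iteration terminates, as it does for some discrete-time linear systems [7]. Level set methods handle sampled systems with jitter numerically [8]. Completeness results for nonlinear dynamics typically assume robustness to perturbations [9,10]. Our comparison changes only the latency, and Theorems 2(c) and 3 concern the exact optimum.

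*Timed and multi-mode systems.* That faster controllers can imitate slower ones is familiar from timed automata [11]. Vialard and Ouaknine [12] approximate time-bounded weighted timed games by making repeated moves take a minimum time, and Theorem 1 counts moves in the same way. Passing to $\overline J$ to obtain uniqueness parallels the use of semicontinuous envelopes for viscosity solutions [13]. Running a counter machine in bounded time is a known route to undecidability [14]. Multi-mode scheduling [15] covers the dynamics of Theorem 4, but there the controller chooses the durations. Our proof of that theorem combines the idea of digitization [16] with known algorithms for energy games [17,5].

## 6 Conclusion

With a symbolic latency, a plant that can always start and sustainable actions, the optimal invariant of a closed transient problem is the unique solution of three loop-free implications. For solvable ODEs, this decides optimality and finds every explicit optimal envelope. Given a horizon, fallback unrolling converges in latency at rate $H/n$. It remains open whether the exact result for two commuting flows extends to three, and whether the search for candidates can be made efficient.

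## A Proofs

### A.1 Unrolling and the Loop-Free Characterization

The standing assumptions give two facts.

**(F1)** Each action has a cycle of duration $0$ from each state, and this cycle does not change the truth of $\mathsf{safe}$.

**(F2)** If $j$ sustains $i$ and $x\xrightarrow{i,\tau}y\xrightarrow{j,\sigma}y'$, then $x\xrightarrow{i,\tau+\sigma}y'$.

Fact (F1) holds because actions terminate, establish $\mathsf{domain}$, and write no variable of $\mathsf{safe}$. For (F2), apply sustainability with some $T\ge\tau$. The timer records $\tau$ and actions do not change it. So the state reached by running $\mathsf{act}_j$ from $y$ is itself the end of an $i$-cycle of duration $\tau$ from $x$. Now concatenate the ODE solutions.

*Proof of Lemma 1.* A state $x$ satisfies $I^0$ if and only if, for some $i$, all $i$-cycles from $x$ end in $S$. Then $x\in S$ by (F1). By (F2), the end of each such cycle satisfies $I^0$ through an action that sustains $i$.

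Now let $J$ be a controllable invariant and $Z=J_T\cup\mathrm{Step}_T(J_T)$. Clearly $J_T\subseteq\mathrm{Cyc}_T(Z)$. Let $x\in\mathrm{Step}_T(J_T)$ have witness $(i,\theta)$, and let $j$ sustain $i$. Again $x\in S$ by (F1). Consider $x\xrightarrow{i,\tau}y$ with $\tau\le T$. If $\tau\ge\theta$, then $y\in J_T$. Otherwise, (F2) shows that $(j,\theta-\tau)$ witnesses $y\in\mathrm{Step}_T(J_T)$. Hence $x\in\mathrm{Cyc}_T(Z)$. ∎

*Proof of Lemma 2.* Part (a) states that $(i,\delta)$ is not a witness. For (b), apply (a) to an action all of whose cycles from $x$ of duration at most $T'$ end in $Y$. The resulting cycle ends in $Y\subseteq S$, so the second alternative holds. ∎

*Proof of Theorem 1.* (a) Let $x_0=x$. Suppose that $k<n$ and $x_k\notin I^{n-k}_T$. Then $x_k\notin\mathrm{Step}_T(I^{n-k-1}_T)$. Whichever action Demon picks, Lemma 2(a) gives Angel a cycle that is legal at latency $T+\delta$. It either ends unsafely, or lasts at least $\delta$ and ends in some $x_{k+1}\notin I^{n-k-1}_T$. Every $I^l_T$ contains $I^0_T$. So if no unsafe state occurs, $x_0,\dots,x_n$ is an unsettled run of duration at least $n\delta$.

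(b) The first implication follows by induction on $n$, and the last from Lemma 1. For the middle one, let $x\in K^n_{T+\delta}\setminus I^n_T$. Play Demon's strategy for surviving $n$ cycles against Angel's strategy from (a). This yields an unsettled run of duration at least $n\delta\ge H(x)$, a contradiction.

(c) If $T>T^*(x)$, both formulas are false at $x$. If $T<T^*(x)$, choose $\delta>0$ with $T+\delta<T^*(x)$ and apply (b) with $n$ large. ∎

*Proof of Lemma 3.* Closures are taken in $X$. Let $Z$ be closed, and suppose that an $i$-cycle of duration $\tau$ from $x$ ends outside $Z$. The same then holds for all states near $x$, because the branch of the action is continuous, the domain is open, and solutions depend continuously on initial values. Thus $\mathrm{Cyc}_T(Z)$ is a finite union of closed sets.

If $Z\subseteq\mathrm{Cyc}_T(Z)$ for an arbitrary set $Z$, then the closed set $\mathrm{Cyc}_T(\operatorname{cl}Z)$ contains $Z$, hence $\operatorname{cl}Z$. By maximality, every $I^{\mathrm{opt}}_T$ is closed.

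Let $Y=\bigcap_{0<T'<T}I^{\mathrm{opt}}_{T'}$. This set is closed and contains $I^{\mathrm{opt}}_T$. Fix $x\in Y$ and a strictly increasing sequence $T_k\to T$. Some action $i$ shows $x\in\mathrm{Cyc}_{T_k}(I^{\mathrm{opt}}_{T_k})$ for infinitely many $k$. Each $i$-cycle from $x$ of duration $\tau<T$ therefore ends in $I^{\mathrm{opt}}_{T_k}$ for infinitely many $k$, hence in $Y$. Since $Y$ is closed, this extends to $\tau=T$. So $Y\subseteq\mathrm{Cyc}_T(Y)$, and $Y\subseteq I^{\mathrm{opt}}_T$. ∎

*Proof of Theorem 2.* (a) By Lemma 1 and maximality, both $I^0$ and $[\mathsf{step}]I^{\mathrm{opt}}$ imply $I^{\mathrm{opt}}$. Since $J\to I^{\mathrm{opt}}$, monotonicity gives $I^0\lor[\mathsf{step}]J\to I^{\mathrm{opt}}$. If $J$ is almost optimal, (Max) follows.

Conversely, assume (Max), and suppose that $J$ is not almost optimal. Then there are $T_0<T'$ and $x_0\in I^{\mathrm{opt}}_{T'}\setminus J_{T_0}$. Put $\delta=(T'-T_0)/2$ and choose
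$$T_0<T_1<T_2<\dots<T_0+\delta .$$
We construct states $x_k\in I^{\mathrm{opt}}_{T'}\setminus J_{T_k}$. Given $x_k$, we have $x_k\notin\overline J_{T_{k+1}}$ because $T_k<T_{k+1}$. By (Max), $x_k\notin\mathrm{Step}_{T_{k+1}}(J_{T_{k+1}})$. Since $T'\ge T_{k+1}+\delta$, Lemma 2(b) applies with $Y=I^{\mathrm{opt}}_{T'}$. It gives a cycle of duration at least $\delta$ to some $x_{k+1}\in I^{\mathrm{opt}}_{T'}\setminus J_{T_{k+1}}$.

Every $x_k$ is safe. It also lies outside $\overline J_{T'}$, hence outside $I^0_{T'}$ by (Max). We have built an unsettled run of infinite duration, contradicting transience.

(b) The three conditions and (a) give $J\to I^{\mathrm{opt}}$, $I^{\mathrm{opt}}\to\overline J$ and $\overline J\to J$.

(c) $I^{\mathrm{opt}}$ satisfies (Inv). It shrinks as $T$ grows, so it is almost optimal and satisfies (Max) by (a). It satisfies (Lim) by Lemma 3. Uniqueness is (b). ∎

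*Proof of Lemma 4.* The extension preserves the standing assumptions and closedness. States with $c\le0$ satisfy the new $I^0$, so $c$ is a horizon.

The old $I^{\mathrm{opt}}$ is a controllable invariant of the new problem, which gives $I^{\mathrm{opt}}\to\forall c\,\hat I$. For the converse, note that decreasing $c$ preserves $\hat I$, since the same strategy remains safe. Let $Z=(\forall c\,\hat I)_T$ and $x\in Z$. Taking $c=1$ shows $x\in S$. For infinitely many $k\in\mathbb N$, the same action $i$ keeps $(x,c=k)$ in $\hat I_T$. If $x\xrightarrow{i,\tau}y$ with $\tau\le T$, then $(y,k-\tau)\in\hat I_T$ for all these $k$, so $y\in Z$. Thus $Z\subseteq\mathrm{Cyc}_T(Z)$. ∎

*Proof of Corollary 1.* For explicit $J$, the formulas $I^n$, $\overline J$, $\mathcal G(J)_i$ and the three conditions are loop-free. They can therefore be made explicit, and their validity can be decided. Theorem 2 gives both decidability claims. The enumeration gives the termination claim in (a).

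If $J$ passes the test, then $I^{\mathrm{opt}}\to\overline J$. If $\overline J$ also satisfies (Inv), it is equivalent to $I^{\mathrm{opt}}$, so both verdicts are correct. For closed problems, $J\to I^{\mathrm{opt}}$ and Lemma 3 give $\overline J\to I^{\mathrm{opt}}$. Hence $\overline J$ is equivalent to $I^{\mathrm{opt}}$, and the verdict is "optimal". ∎

### A.2 Two Commuting Flows

We first study a *planar game* on $Q=[0,\infty)^2$ with latency $1$ and a safe set $\Sigma\subseteq Q$. Action $i$ moves along the unit vector $e_i$. The *windows* of $p$ are the horizontal segment $p+[0,1]e_1$ and the vertical segment $p+[0,1]e_2$.

Let $U_0=Q\setminus\Sigma$. Let $U_{k+1}$ consist of $U_0$ and the points both of whose windows meet $U_k$. These sets increase, and $U_k$ is the complement of $K^k$. The *rank* of $p$ is the least $k$ with $p\in U_k$, or $\infty$ if there is none.

A point of infinite rank is safe and has a window that misses every $U_k$. So the points of infinite rank form the largest controllable invariant $\Omega$. If $p$ has finite rank $k\ge1$, the least rank in each of its windows is at most $k-1$. In at least one window it equals $k-1$, and we call such a window *critical*.

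**Lemma 5.** *If $p$ has finite rank $k\ge3$, there is a sequence of cycles from $p$, of total duration greater than $1$, whose endpoints all have rank between $k-3$ and $k$.*

*Proof.* By symmetry, let the horizontal window of $p$ be critical, and take $p_1$ of rank $k-1$ in it. Let $q$ have least rank in the horizontal window of $p_1$. Its rank is at most $k-2$, so $q$ lies beyond the horizontal window of $p$. If $q$ has rank $k-2$, use $p,p_1,q$.

Otherwise $q$ has rank at most $k-3$, and the vertical window of $p_1$ is critical. Take $p_2$ of rank $k-2$ in it. Let $q'$ and $q''$ have least rank in the horizontal and vertical windows of $p_2$, respectively. Both have rank at most $k-3$, and one has rank exactly $k-3$. It suffices to show that both $p,p_1,p_2,q'$ and $p,p_1,p_2,q''$ last longer than $1$.

Because of its rank, $q''$ lies beyond the vertical window of $p_1$. This settles the second sequence.

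For the first, suppose that $q'$ is at most $1$ to the right of $p$. Let $y$ be the point of the horizontal window of $p$ with the same first coordinate as $q'$. Then $q'-y=p_2-p_1$, so $q'$ is in the vertical window of $y$. Also $y$ lies between $p_1$ and $q$, so $q$ is in the horizontal window of $y$. Hence $y$ has rank at most $k-2$. This is impossible in a critical window of $p$. ∎

The next proof uses three standard facts about semialgebraic sets [18].

- A planar semialgebraic set is, above some ray $[R,\infty)$, a union of cells cut out by finitely many disjoint continuous semialgebraic graphs.
- A semialgebraic function on a ray is eventually constant or eventually strictly monotone.
- A planar semialgebraic set whose first coordinate is unbounded above contains a continuous graph over some ray.

**Lemma 6.** *If $\Sigma$ is semialgebraic, so is $\Omega$.*

*Proof.* Use coordinates $(r,\eta)$, where $r$ is the sum of the two original coordinates and $\eta$ is the second one. Then $0\le\eta\le r$. Both actions increase $r$ at rate $1$. Action 1 keeps $\eta$ constant, and action 2 keeps $r-\eta$ constant. We first show that $\Omega\cap\{r\ge R\}$ is semialgebraic for large $R$, enlarging $R$ finitely often along the way.

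*Bands.* Merge adjacent cells of $\Sigma\cap\{r\ge R\}$. This gives finitely many bands
$$\Gamma=\{(r,\eta):r\ge R,\ \alpha(r)\prec\eta\prec\beta(r)\},$$
where each $\prec$ is $<$ or $\le$. Distinct bands are separated by a continuous unsafe graph, so a safe window stays in one band. It suffices to treat each band $\Gamma$ as the safe set.

*Trimming.* The functions $\beta$ and $r-\alpha$ are nonnegative and eventually monotone. Suppose that $\beta$ strictly decreases to a limit $d$. No point with $\eta>d$ is controllable, because $\eta$ never decreases and Angel can let $r$ diverge. So we may replace the upper constraint by $\eta\le d$. Symmetrically, if $r-\alpha$ strictly decreases to $d'$, we replace the lower constraint by $r-\eta\le d'$.

Now $\beta$ and $r-\alpha$ are nondecreasing. Action 1 preserves the upper constraint and action 2 preserves the lower one. Call an action *blocked* at a point of $\Gamma$ if its window leaves $\Gamma$. Among points of $\Gamma$ with the same $r$, a blocked action 2 remains blocked at higher points, and a blocked action 1 remains blocked at lower points.

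*Two cases.* Let $M\subseteq\Gamma$ be the set where both actions are blocked. If $r$ is bounded on $M$, then after enlarging $R$ all of $\Gamma$ is controllable.

Otherwise, after enlarging $R$, the set $M$ contains the graph of a continuous function on $[R,\infty)$. No point of this graph is controllable. At a controllable point above the graph, action 2 is blocked, so the window of action 1 consists of controllable points. This window misses the graph and therefore stays above it. Repeating the argument shows that the whole ray of action 1 lies in $\Gamma$. The same holds for action 2 below the graph. Conversely, any point with such a ray is controllable. So the controllable points are those with a ray of one of the two actions inside $\Gamma$, and they form a semialgebraic set.

*The bounded part.* Take an integer $R$ that works for all bands, and replace $\Sigma$ by the semialgebraic set
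$$(\Sigma\cap\{r<R\})\ \cup\ (\Omega\cap\{r\ge R\}).$$
It lies between $\Omega$ and $\Sigma$, so $\Omega$ is unchanged. Every point with $r\ge R$ now has rank $0$ or $\infty$. If some point had finite rank greater than $3R$, then $R$ applications of Lemma 5 would give a point with $r\ge R$ and finite positive rank. Hence $\Omega=Q\setminus U_{3R}$, which is semialgebraic by quantifier elimination. ∎

*Proof of Theorem 3.* For $x\in X$ and $T>0$, let
$$\Phi_{x,T}(s_1,s_2)=\varphi_1^{Ts_1}\big(\varphi_2^{Ts_2}(x)\big).$$
Commutation gives $\varphi_i^{Ts}(\Phi_{x,T}(p))=\Phi_{x,T}(p+se_i)$. Consider the planar game with the semialgebraic safe set $\Sigma=\Phi_{x,T}^{-1}(S)$. Images and preimages of controllable invariants under $\Phi_{x,T}$ are controllable invariants. So $\Omega=\Phi_{x,T}^{-1}(I^{\mathrm{opt}}_T)$. By induction, also $Q\setminus U_k=\Phi_{x,T}^{-1}(K^k_T)$.

(a) Enumerate all explicit formulas $\chi_N(p,a)$ in a point $p\in\mathbb R^2$ and a finite tuple $a$ of parameters. Let $y\in J^N_T$ if there are $x\in X$ and $a$ such that:

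- $\chi_N(\cdot,a)$ defines a controllable invariant of the planar game for $(x,T)$; and
- $y$ lies in the image of this invariant under $\Phi_{x,T}$.

This is a first-order condition over the reals, so $J^N$ can be computed explicitly. Each $J^N_T$ is a union of controllable invariants, hence is one itself. If $x\in I^{\mathrm{opt}}_T$, then $0\in\Omega$, and by Lemma 6 some $\chi_N(\cdot,a)$ defines $\Omega$. Thus $x\in J^N_T$.

If $x\notin I^{\mathrm{opt}}_T$, then $0$ has finite rank, so $x\notin K^k_T$ for some $k$. Searching for $N$ and $k$ in parallel decides controllability.

(b) Always $I^{\mathrm{opt}}_T\subseteq K^{3n}_T$. If $x\in K^{3n}_T\setminus I^{\mathrm{opt}}_T$, then $0$ has finite rank greater than $3n$. Apply Lemma 5 $n$ times. All endpoints have finite positive rank, so their images are safe and uncontrollable, hence outside $I^0_T$. This is an unsettled run from $x$ of duration at least $nT\ge H(x)$, a contradiction. ∎

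### A.3 Constant Rates

We use the following result [5, Lemma 3 and Theorem 4]. Consider a finite turn-based game whose moves add integer vectors to a tuple of counters. The initial values in $\mathbb N^d$ from which the first player can keep all counters nonnegative forever form an upward closed set. Its finitely many minimal elements are computable.

*Proof of Theorem 4.* Write $\mathsf{safe}$ as $y(x)\ge0$ componentwise, where $y(x)=Lx+b\in\mathbb R^d$ and some rows may be strict. Scale the rows so that all $w_i=Lv_i$ are integer vectors. Let $\kappa=\sum_i\|w_i\|_\infty$, choose an integer $N\ge1$ with $\kappa\le\varepsilon N$, and put $h=T/N$.

Consider the counter game in which Demon picks $i$ and Angel then adds $kw_i$ for some $k\in\{0,\dots,N+\kappa\}$. Let $W\subseteq\mathbb N^d$ be Demon's winning set. Define
$$J_T=\Big\{x\in S:\ y(x)\ge h\Big(\zeta+\sum_l\lambda_lw_l\Big)\text{ for some }\zeta\in W,\ \lambda\in[0,1)^m\Big\}.$$
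It suffices to let $\zeta$ range over the minimal elements of $W$, so $J$ can be computed explicitly.

*Invariance.* Let $x\in J_T$ with witnesses $\zeta,\lambda$, and let $i$ be a winning move at $\zeta$. A cycle of duration $h\sigma$ with $0\le\sigma\le N$ adds $h\sigma w_i$ to $y$. Write $\lambda_i+\sigma=k+\lambda_i'$ with $k\in\{0,\dots,N\}$ and $\lambda_i'\in[0,1)$. The defining inequality then holds after the cycle, with $\zeta+kw_i\in W$ in place of $\zeta$ and $\lambda_i'$ in place of $\lambda_i$.

It remains to check safety. A row $j$ with $w_{ij}\ge0$ stays satisfied. If $w_{ij}<0$, then
$$\zeta_j\ge(N+\kappa)|w_{ij}|\ge N|w_{ij}|+\kappa\qquad\text{and}\qquad\sum_l\lambda_lw_{lj}>-\kappa .$$
So $y_j(x)>hN|w_{ij}|$, and $y_j$ stays positive during the cycle. Thus $J$ is a controllable invariant, and $J_T\subseteq I^{\mathrm{opt}}_T$.

*Coverage.* Let $T'=(N+\kappa)h\le(1+\varepsilon)T$ and
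$$W'=\{\lfloor y(x)/h\rfloor: x\in I^{\mathrm{opt}}_{T'}\}\subseteq\mathbb N^d .$$
An $i$-cycle of duration $kh$ adds exactly $kw_i$ to $\lfloor y/h\rfloor$. Demon can therefore stay in $W'$ forever in the counter game, so $W'\subseteq W$. Taking $\lambda=0$ gives $I^{\mathrm{opt}}_{(1+\varepsilon)T}\subseteq I^{\mathrm{opt}}_{T'}\subseteq J_T$. ∎

### A.4 Lower Bounds

*Proof of Proposition 1.* From $E$, the boat remains in $E$ if it steers forever toward the initially farther wall. From a safe state outside $E$, either action held forever crosses a wall by time $1+|z|<c$. Hence $I^0\leftrightarrow E$, which also proves the bound for $n=0$.

For the induction step, it suffices to consider $(z,c)\in\mathrm{Step}_T(I^n_T)$ with $|z|\le1$ and $c>1+|z|$. By mirror symmetry, let the witness be $u:=-1$ with time $\theta$. The trajectory is unsafe just after time $1+z$, so $\theta+T\le1+z$. Thus $z-\theta\ge-\delta$ and $c-\theta>0$. The state $(z-\theta,c-\theta)$ lies in $I^n_T$, and $|z-\theta|\le z-\theta+2\delta$. Therefore
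$$c\le\theta+1+|z-\theta|+2n\delta\le1+|z|+2(n+1)\delta .$$

Finally, let $J\equiv E\lor(|z|\le1\land T\le1)$. Then $J_T=S$ for $T\le1$ and $J_T=E$ for $T>1$, so $\overline J\leftrightarrow J$. For $T\le1$, steering toward $0$ gives (Inv), and (Max) holds because its left side implies $\mathsf{safe}$. For $T>1$, Lemma 1 gives (Inv), and the bound with $n=1$ and $\delta=0$ gives (Max). The problem has horizon $c$, so Theorem 2(b) applies. ∎

*Proof of Theorem 5.* We reduce from the halting problem for two-counter machines, which is undecidable [19]. Encode a configuration as a vector with the two counter values and one $0/1$ coordinate per instruction, marking the current instruction. On natural numbers, $\max(0,1-n)$ tests for zero. So one machine step is computed by a map $g$ that is polynomial in the coordinates and these maxima. This map is continuous on all real vectors and is computed by a loop-free program. Let $a_0$ encode the initial configuration, and let $\mathrm{halt}(a)$ be the coordinate of the halting instruction.

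Extend Model 1 by vector variables $a,b$, by the equation $s'=r$, and by the actions
$$
\begin{aligned}
\mathsf{act}_1&\equiv u:=1;\ \ r:=\mathrm{halt}(a);\ \ (b:=g(a)\ \cup\ b:=a_0),\\
\mathsf{act}_2&\equiv u:=-1;\ \ r:=\mathrm{halt}(b);\ \ (a:=g(b)\ \cup\ a:=a_0).
\end{aligned}
$$
Neither action changes the vector that it reads, and the plant neither reads nor changes $a$ or $b$. So both actions are permanent. Let $x^*$ be the state with $z=s=u=r=0$, $c=2$ and $a=b=a_0$.

(a) Take $\mathsf{safe}\equiv E\lor(|z|\le1\land s=0)$. The problem is closed and has horizon $c$. As in Proposition 1, $I^0\leftrightarrow E$. Fix $T=1$.

Suppose that the machine does not halt. From $x^*$, the vectors $a,b$ always hold reachable configurations, so $r$ and $s$ stay $0$. Steering toward $0$ is then safe forever. Hence $x^*\in I^{\mathrm{opt}}_1\setminus I^0_1$.

Suppose instead that the machine halts after $k$ steps. Consider any safe state outside $E$. Its *slack* $\sigma=c-1-|z|$ is positive. While the slack is positive and $z\ne0$, Demon must steer toward $0$, since otherwise Angel crosses a wall while $c>0$.

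Angel first runs the plant until $z=0$, which preserves the slack. She picks $0<\epsilon\le1/2$ with $2\epsilon(k+2)<\sigma$. She then runs one cycle of duration $\epsilon$, followed by $k+1$ cycles of duration $2\epsilon$. Each of these $k+2$ cycles ends at $|z|=\epsilon$ and costs $2\epsilon$ of slack, and the actions must alternate. Angel chooses the branch $a_0$ in the first of them and the branch $g$ afterward.

The last cycle reads $g^k(a_0)$ and sets $r=1$. So $s\ne0$ before or after that cycle, at a state outside $E$. That state is unsafe. Hence $I^{\mathrm{opt}}_1=I^0_1$.

Thus $I^0_1=I^{\mathrm{opt}}_1$ if and only if the machine halts, and $x^*\in I^{\mathrm{opt}}_1$ if and only if it does not. An enumeration as in the statement would make non-halting recursively enumerable, which is impossible.

(b) Take $\mathsf{safe}\equiv|z|\le1\land s=0$, and the controllable invariant $J\equiv\mathrm{false}$. If the machine does not halt, then $x^*\in I^{\mathrm{opt}}_1$ as before, so $J$ is not even almost optimal.

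If it halts after $k$ steps, fix any state and any $T$, and let Angel run every cycle for time $T$. To keep $|z|\le1$, Demon must switch infinitely often. Divide the play into maximal blocks of equal actions. Angel chooses $a_0$ throughout the first block and $g$ afterward. In block $k+2$ we have $r=1$, so $s=0$ fails before or after a cycle of that block. Hence no state is controllable, and $J$ is optimal. ∎
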